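\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title[Intermittency decouples pairs of particles]
{Intermittency decouples pairs of particles\\ in a critical divergence-free drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider Brownian motion in $\R^n$, $n\ge2$, advected by the divergence-free
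isotropic Gaussian drift of critical scaling. The drift has arbitrary strength,
and its ultraviolet cutoff is implemented by a finite-range decomposition. The
known intermittency results for such drifts concern the expected positions of
two particles, which separate logarithmically. We prove a lower bound on the
distance of the particles themselves.

For almost every drift and every non-anticipating coupling of the two noises,
identical noises included, we show: 1) particles started at distinct points are
at distance at least $t^{1/2-\varepsilon}$ at a large time $t$, with probability
bounded below if $n\ge3$ and at least $t^{-\varepsilon}$ if $n=2$;
2) particles started at macroscopically distinct points rescale to two
independent Brownian motions. For $n\ge3$ no such coupling is successful,
although the two laws merge in total variation.

The cause is intermittency. In harmonic coordinates each particle collects its
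quadratic variation on a sparse set of times, and we show that no coupling can
align the two sets. The proof relies on the homogenization theorem of Armstrong,
Bou-Rabee and Kuusi.
\end{abstract}
\maketitle

\section{Introduction}

\noindent
This note is about two particles in $\R^n$, $n\ge2$, that move in the same drift:
\begin{align}\label{pair}
 dX=b(X_t)dt+\sqrt2\,dW,\qquad dY=b(Y_t)dt+\sqrt2\,dW'.
\end{align}
We only require that $W$ and $W'$ are each a Brownian motion with respect to
one common filtration $\{\cF_t\}$. Their correlation may depend in any way on
the past and on the whole field $b$. Examples are $W'=W$ and the reflection
coupling of \cite{LR86}. Such pairs $Z=(X,Y)$ are known as non-anticipating,
co-adapted or Markovian couplings. We simply call them \emph{couplings}.

The drift is sampled as follows. Fix a radial $\rho\in C_c^\infty(B_{1/6})$ with
$\rho\ge0$, $\rho\not\equiv0$. Let $\Xi$ be a white noise on
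$(0,\infty)\times\R^n$ with values in the skew-symmetric matrices, and set
\begin{gather*}
 A_j(x):=\int_{3^j}^{3^{j+1}}\!\!\int_{\R^n}s^{\frac{3-n}2}
 \rho\Big(\frac{x-y}s\Big)\Xi(ds,dy),\qquad
 \psi_j:=\nabla\cdot A_j,\qquad \Psi_j:=-\Delta A_j,\\
 b_j:=\nabla\cdot\Psi_j=-\Delta\psi_j,\qquad b:=\sum_{j\ge0}b_j .
\end{gather*}
The sum over all $j\in\mathbb Z$ is the stationary, isotropic, divergence-free
Gaussian field with the critical scaling $b(\mu\,\cdot)=\mu^{-1}b$ in law. The
restriction to $j\ge0$ is the ultraviolet cutoff. We do not assume that $\rho$
is small. We write $\PP,\E$ for the environment and $P,E$ for the thermal noise,
and put
\[
 \cL:=\Delta+b\cdot\nabla,\qquad \kappa:=\tfrac1n\E|\nabla\psi_0|^2,\qquad
 \lambda(r):=\sqrt{2\kappa\log_3r}.
\]

A single particle is superdiffusive, with diffusivity $\lambda(r)$ on scale $r$;
see \cite{TV12,CHT22,CMOW22} and, for the quenched invariance principle,
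\cite{ABK24}. For two particles, Morfe, Otto and Wagner \cite{MOW25}, following
\cite{OW24}, studied the thermal average $E(X_t-Y_t)$, which does not depend on
the coupling. For a weak drift with a sharp Fourier cutoff they showed that it
grows like a power of $\ln t$, in time-averaged mean square. They also showed
that it is described by a geometric Brownian motion $F$ on $\mathbf{SL}(n)$.
Kuzgun, Otto and Wagner \cite{KOW26} proved in all dimensions that a fixed
fraction of $\E|F|^2$ comes from extremely rare events. This non-tightness is
the property that passes from $F$ to the averaged pair distance.

One may ask whether this logarithmic picture extends from the average to the
paths, at least for a well-chosen coupling. It extends for none.

\begin{theorem}[Pair distance]\label{thm:distance}
For almost every $b$, all $x\ne y$ and all $\varepsilon>0$, there are $c>0$ and
$t_0<\infty$ such that every coupling started at $(x,y)$ satisfies
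\[
 P\big(|X_t-Y_t|\ge t^{\frac12-\varepsilon}\big)\ge
 \begin{cases}c&\text{if }n\ge3,\\ t^{-\varepsilon}&\text{if }n=2,\end{cases}
 \qquad\text{for all }t\ge t_0 .
\]
\end{theorem}

\noindent
Thus $E|X_t-Y_t|^2\ge t^{1-o(1)}$. The exponent is optimal, since it is that of
a single particle. Any coupling can be modified so that the particles stay
together once they have met. Hence for $n\ge3$ every coupling has probability at
least $c$ that they never meet. Behind Theorem~\ref{thm:distance} is the fact
that all couplings look the same on large scales.

\begin{theorem}[Asymptotic independence]\label{thm:indep}
The following holds for almost every $b$. Let $r\to\infty$, and for each $r$ take
any coupling started at $(x_r,y_r)$, where $r^{-1}(x_r,y_r)\to(x,y)$ and $x\ne y$.
Then $\{r^{-1}Z_{tr^2/\lambda(r)}\}_{t\ge0}$ converges in law to a pair of
independent Brownian motions with generator $\Delta$, started at $x$ and $y$.
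\end{theorem}

\noindent
This is not a consequence of $\lambda\gg1$ alone. In harmonic coordinates $w$ the
\emph{entire} displacement is a stochastic integral $\sqrt2\int\nabla w(X)^*dW$,
and the coupling has full control of the correlation of $dW$ and $dW'$. What it
cannot do is make the two integrands large at the same times.

To state this, let $R=3^k$ and let $w:B_R\to\R^n$ solve $\cL w=0$ with $w=x$ on
$\partial B_R$. Let $\tau$ be the first time at which one of the particles leaves
$B_R$ or $|X-Y|\le R/k$. Set
\[
 \Theta_k:=\sup\ \frac1{R^2}\,E\int_0^\tau|\nabla w(X_t)|\,|\nabla w(Y_t)|\,dt,
\]
where the supremum is over all starting points in $B_R$ and all couplings. For
comparison, $E\int|\nabla w(X_t)|^2dt$ up to the exit from $B_R$ equals
$\frac12(R^2-|w(X_0)|^2)$.

\begin{proposition}[Mutual singularity]\label{prop:singular}
For every $N$ there is $c>0$ such that, for all large $k$, we have
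$\Theta_k\le k^{-c}$ outside an event of $\PP$-probability at most $k^{-N}$.
\end{proposition}

\noindent
The obstruction in Theorem~\ref{thm:distance} is invisible in the transition
densities $p_t$.

\begin{proposition}[Merging of the laws]\label{prop:tv}
For all $x,y$ and $t\ge2$,
\[
 \E\|p_t(x,\cdot)-p_t(y,\cdot)\|_{L^1}^2\le C|x-y|^2\,\frac{\ln t}t .
\]
\end{proposition}

\noindent
For fixed $x,y$, monotonicity in $t$ and Borel--Cantelli give the almost sure
bound $t^{-1/2+o(1)}$ on the total variation distance. So if anticipation is
allowed, a maximal coupling \cite{SS90} joins the particles at this rate in every
dimension.

\begin{remark}
We do not identify the exponent $c$ in Proposition~\ref{prop:singular}.
Extrapolating the formula for $\E|F|^{2p}$ in \cite{KOW26} to $p=\frac12$ suggests
$\Theta_k\approx\lambda(R)^{-1/(n+2)}$, which we do not prove. We also do not treat
the sharp Fourier cutoff of \cite{MOW25}, since we use finite ranges of
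dependence, as does \cite{ABK24}.
\end{remark}

Recently, Armstrong and Zahedi \cite{AZ26} derived log-normal moment exponents,
to leading order, for solutions in flows with a small positive Hurst exponent.
Like those of \cite{MOW25}, these are statements about solutions of the
one-particle equation. On the side of couplings, Banerjee and Kendall showed that
maximal couplings of elliptic diffusions are rarely Markovian \cite{BK17}. Losses
in the coupling rate are known for hypoelliptic examples \cite{BK16,BCS26}. We know
of no earlier result on the large-scale joint law of \eqref{pair} with dependent
noises, even for $W'=W$.

Several ideas are borrowed. The expansion in Lemma~\ref{lem:cascade} is the
scale-by-scale homogenization of \cite{CMOW22,MOW25}, run from large to small
scales. The proof of singularity through a Hellinger affinity goes back to
Kakutani \cite{Kak48}. The short-time comparison in Section~\ref{sec:distance} is
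in the spirit of \cite[Theorem 10]{BK17}. Proposition~\ref{prop:tv} is an instance
of the entropy method of \cite{Nash58,BDKY15}.

\section{Strategy of Proof}

\noindent
We first collect what we need about one particle. For a ball $B$ of radius $r$ put
\[
 a^B:=\id+\sum_{j\ge0}\Big(\Psi_j-\fint_B\Psi_j\Big),\qquad
 \|q\|_{-1,B}:=\sup\Big\{\Big|\fint_Bq\zeta\Big|:\zeta\in H^1_0(B),\
 \fint_B|\nabla\zeta|^2\le1\Big\},
\]
so that $\cL=\nabla\cdot a^B\nabla$. Let $\cE(B)$ be the smallest number with the
following property. If $f$ is bounded, $g$ is Lipschitz, and
$-\cL u=f=-\lambda(r)\Delta\bar u$ in $B$ with $u=\bar u=g$ on $\partial B$, then
\[
 \sup_B|u-\bar u|+\Big\|\frac{a^B\nabla u}{\lambda(r)}-\nabla\bar u\Big\|_{-1,B}
 \le\cE(B)\Big(r\sup_B|\nabla g|+\frac{r^2}{\lambda(r)}\sup_B|f|\Big).
\]
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} Lebesgue measure is invariant, the environment seen from the
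particle is stationary under $\PP\otimes P^0$, and $p_t\le Ct^{-n/2}$.
\item\label{P2} $\E E^0|X_t|^2\le C(1+t)\sqrt{\ln(2+t)}$.
\item\label{P3} For $\alpha<\frac12$ there are $C,c>0$ such that
$\PP(\cE(B_r)>(\ln r)^{-\alpha})\le C\exp(-(\ln r)^c)$ for all $r\ge3$.
\end{enumerate}
Property \ref{P1} is classical, because $b$ is smooth, divergence-free and grows
more slowly than any power; its last part is Nash's bound \cite{Nash58}.
Properties \ref{P2} and \ref{P3} follow from \cite[Theorem A, (1.6)]{ABK24} and
\cite[Theorem B]{ABK24}, applied to $\nu\cL$ for a small constant $\nu$. Indeed,
the fields $\nu\Psi_j$ are independent, have range of dependence $3^j$, and are
rescaled copies of one smooth, centered, $\mathbf O(n)$-invariant Gaussian field.
They therefore satisfy \cite[Assumption 1.1]{ABK24} with $c_*\ln3=\nu^2\kappa$.

Take for $\bar u$ a polynomial of degree at most two and apply optional stopping
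to $u(X)$. For every stopping time $\sigma$ not exceeding the exit time from $B$
this gives
\begin{align}\label{moments}
 |E(X_\sigma-X_0)|\le C\cE(B)r,\qquad
 \big|E(X_\sigma-X_0)^{\otimes2}-2\lambda(r)E\sigma\,\id\big|\le C\cE(B)r^2 .
\end{align}
Proposition~\ref{prop:singular} extends \eqref{moments} to the pair, and both
theorems are derived from this extension. We now explain the proposition.

\medskip\noindent
Fix a sequence $M=M(k)\to\infty$ with $\ln M=o(\ln k)$, let $k$ be large, and put
\[
 \lambda_j:=\lambda(3^j)=\sqrt{2\kappa j},\qquad T:=R^2/\lambda_k,\qquad
 \gamma:=\lceil\ln^2k\rceil,\qquad K:=k-2\gamma .
\]
We write $\xi\prec a$ if $\|\xi\|_{L^p(\PP)}\le C_{p,\epsilon}k^\epsilon a$ for all
$p<\infty$ and $\epsilon>0$, uniformly in the scale indices and space points
involved. For functionals of one path we use $\PP\otimes P^0$ in place of $\PP$.
The relation is stable under products and averages, and $M,\gamma\prec1$. We call
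$\xi$ \emph{negligible} if $\xi\prec k^{-N}$ for all $N$; an example is
$3^{-\gamma}$. If $\xi\prec k^C$, it suffices by interpolation to check
negligibility in $L^1$. Morrey's inequality gives
\begin{align}\label{morrey}
 \nabla g\prec a\quad\Longrightarrow\quad\sup_{B_r(x)}|g-g(x)|\prec ra .
\end{align}

For $k/(2M)\le i\le j\le K$ and a unit vector $e$ define the stationary fields
\[
 \chi_j:=\psi_j/\lambda_{j-1},\qquad
 F_{i,j}:=(\id+\nabla\chi_{i+1})\cdots(\id+\nabla\chi_j),\qquad v_j:=F_{j,K}\,e,
\]
where $(\nabla\chi)_{ab}=\partial_a\chi^b$. The product $F$ is a discrete version of
the geometric Brownian motion of \cite{MOW25,KOW26}. The first lemma says that it
describes $\nabla w$ above the scale $r=3^m$. Let $u^z$ solve $\cL u^z=0$ in $B_r(z)$
with $u^z=x$ on the boundary. Let $\eta$ be a smooth radial probability density
supported in $B_{1/2}$, and put $\eta_r:=r^{-n}\eta(\cdot/r)$ and
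$\eta^z:=\eta_r(\cdot-z)$.

\begin{lemma}\label{lem:cascade}
We have $F_{i,j}\prec1$ and $\nabla F_{i,j}\prec k^{-1/2}3^{-i}$. If
$k/(2M)\le m\le k/M$ and $r=3^m$, then $\fint_{B_r(z)}|\nabla u^z|^2\prec k$ and
\begin{align}\label{cascade}
 \fint_{B_R}\Big|\nabla(e\cdot w)-\int\eta^z\,\nabla u^z\,v_m(z)\,dz\Big|^2\prec1 .
\end{align}
\end{lemma}

\noindent
The error in \eqref{cascade} is to be compared with $\lambda_k\sim k^{1/2}$.

Call a coupling \emph{admissible} if
\begin{itemize}
\item $X_0$ and $Y_0$ have densities supported in $B_R$ and bounded by
$M^{2n+1}R^{-n}$, and
\item the two noises are independent from the first time $|X-Y|\le3^{-\gamma}R$ on.
\end{itemize}
We write $O_\prec(a)$ for a quantity that is bounded, simultaneously for all
admissible couplings, by a function of the environment that is $\prec a$.
Negligible errors are uniform in the same sense. Let $v_j'$ be defined like $v_j$
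with a second unit vector $e'$. We monitor the affinity
\[
 \cA_j:=\big\langle|v_j(X)|\,|v_j'(Y)|\big\rangle,\qquad\text{where}\quad
 \langle f\rangle:=\frac1T\int_0^\infty e^{-t/T}Ef_t\,dt .
\]
Since $\E|v_j|^2\approx(K/j)^{1/2}$, the Cauchy--Schwarz inequality corresponds to
the growth exponent $\frac12$. The main step is to beat it.

\begin{lemma}\label{lem:block}
There are $\delta,c_0\in(0,\frac14]$, independent of the sequence $M$, such that
for $k/M\le j\le K$, $i=\lfloor(1-\delta)j\rfloor$ and all admissible couplings
\[
 \cA_i\le(j/i)^{\frac12-c_0}\cA_j+O_\prec(k^{-1/8}).
\]
\end{lemma}

\noindent
The gain comes from the difference between the stretching that the two particles
see in the block of scales $(i,j]$. To leading order this stretching is given by
\[
 \beta:=\sum_{i<l\le j'}\nabla\chi_l,\qquad j':=j-2\gamma .
\]
We resolve it in time. Let $\theta_l$ be an independent exponential time of rate
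$\mu_l:=\lambda_l9^{-l}$, and put $\cR_lg(x):=E^xg(X_{\theta_l})$ and
$\bar\cR_l:=(1-9^l\Delta)^{-1}$.

\begin{lemma}\label{lem:resolvent}
Let $k/(2M)\le l\le k$ and let $g\prec1$ be a stationary field.
\begin{enumerate}[(a)]
\item We have $(\cR_l-\bar\cR_l)g\prec k^{-1/8}$.
\item If $\nabla g\prec3^{-l-\gamma}$, then $g(X_{\theta_l})-g(X_0)$ and
$(\cR_l-\bar\cR_l)g$ are negligible.
\item If $g=\partial_ah$ with $h\prec3^{l-\gamma}$ smooth and stationary, then
$\cR_lg$ and $\bar\cR_lg$ are negligible.
\end{enumerate}
\end{lemma}

\noindent
This reduces the question to explicit Gaussian fields. For
$l\in J:=\{l:i<l<j'-\gamma\}$, let $V_l$ be the convolution of $\beta$ with the
kernel of $\bar\cR_l-\bar\cR_{l+1}$ restricted to $B_{3^{j'}}$. Let $\cM$ be the set
of \emph{matching} pairs $(x,y)$, those for which there are unit vectors $\xi,\xi'$
with
\[
 \sum_{l\in J}\big(\xi\cdot V_l(x)\xi-\xi'\cdot V_l(y)\xi'\big)^2\le c_1\delta .
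\]
A coupling could try to steer the particles into $\cM$. The last lemma shows that
this would locally confine $X$ to a set of tiny volume, which Nash's bound forbids.

\begin{lemma}\label{lem:match}
There is $c_1>0$, independent of $\delta\in(0,\frac14]$, such that the following
holds outside an event of negligible probability. For all $x_0,y_0\in B_{R^2}$
with $|x_0-y_0|\ge3^{-\gamma}R$,
\[
 \big|\{x\in B_{3^j}(x_0):(x,y)\in\cM\text{ for some }y\in B_{3^j}(y_0)\}\big|
 \le Ck\,3^{nj'} .
\]
\end{lemma}

\section{Proofs}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
\emph{Step 1: the product.} By scaling,
$\|\nabla^s\chi_j\|_p\le C_{p,s}\,j^{-1/2}3^{j(1-s)}$. The sum in
$F_{i,j}=\id+\sum_{i<l\le j}\nabla\chi_lF_{l,j}$ consists of martingale differences
when read in decreasing $l$. Burkholder's inequality gives
$\|F_{i,j}\|_p^2\le C_p+C_p\sum_{i<l\le j}l^{-1}\|F_{l,j}\|_p^2$. By Gronwall's lemma,
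$\|F_{i,j}\|_p\le C_pM^{C_p}$, so $F_{i,j}\prec1$. The bound on $\nabla F_{i,j}$ follows
from Leibniz' rule.

\smallskip\noindent
\emph{Step 2: the scales above $r$.} Define scalar functions by
\[
 U_K:=e\cdot x,\qquad U_{j-1}:=U_j+\chi_j\cdot\nabla\tilde U_j,\qquad
 \tilde U_j:=\eta_{3^j}*U_j\qquad(m<j\le K).
\]
The field $\chi_j$ is centered and independent of $U_j$. Putting additional
derivatives on the mollifier, we get
\[
 \|\nabla^s(\chi_j\cdot\nabla\tilde U_j)\|_p\le C_p\,j^{-1/2}3^{j(1-s)}\|\nabla U_j\|_p
 \qquad(s=0,1,2).
\]
For $s=1$ we argue as in Step 1, and for $s=0,2$ we sum. This yields
\begin{align}\label{U}
 \nabla U_j\prec1,\qquad U_j-e\cdot x\prec3^K,\qquad\nabla^2U_j\prec k^{-1/2}3^{-j}.
\end{align}
Since the mollifier preserves affine functions, it follows that
\begin{align}\label{Utilde}
 U_j-\tilde U_j\prec k^{-1/2}3^j,\qquad\nabla(U_j-\tilde U_j)\prec k^{-1/2}.
\end{align}
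The difference $g_j:=\nabla U_j-v_j$ satisfies $g_K=0$ and
\[
 g_{j-1}-g_j=\nabla\chi_j\,g_j+\nabla\chi_j\nabla(\tilde U_j-U_j)
 +\nabla^2\tilde U_j\,\chi_j .
\]
All three terms are martingale differences, and the last two are $\prec k^{-1}$.
Burkholder and Gronwall give
\begin{align}\label{Uv}
 \nabla U_m-v_m\prec k^{-1/2}.
\end{align}

Let $\cL_j:=\lambda_j\Delta+\sum_{j<l\le K}b_l\cdot\nabla$, so that $\cL_KU_K=0$. From
$\nabla\cdot\psi_j=0$ we have
\[
 \Delta(\psi_j\cdot\nabla\tilde U_j)=-b_j\cdot\nabla\tilde U_j
 +\nabla\cdot(2\nabla^2\tilde U_j\,\psi_j-\psi_j\Delta\tilde U_j).
\]
Together with $\nabla\cdot b_l=0$ this gives
$\cL_{j-1}U_{j-1}-\cL_jU_j=\nabla\cdot(f_j+f_j')$, where
\begin{align*}
 f_j&:=b_j(U_j-\tilde U_j)+2\nabla^2\tilde U_j\,\psi_j-\psi_j\Delta\tilde U_j
 +\Big(\sum_{j\le l\le K}b_l\otimes\chi_j-\frac\kappa{\lambda_{j-1}}\id\Big)
 \nabla\tilde U_j,\\
 f_j'&:=\frac\kappa{\lambda_{j-1}}\nabla\tilde U_j-(\lambda_j-\lambda_{j-1})\nabla U_j .
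\end{align*}
By isotropy $\E\,b_j\otimes\psi_j=\kappa\,\id$, so the $f_j$ are martingale differences.
By \eqref{U} and \eqref{Utilde} they are $\prec k^{-1/2}$. Since
$\lambda_j-\lambda_{j-1}=\kappa/\lambda_{j-1}+O(j^{-3/2})$, we also have
$f_j'\prec k^{-1}$. Summing over $j$, we find for $U:=U_m$ that
\begin{align}\label{residuum}
 \cL_mU=\nabla\cdot f\qquad\text{with }f\prec1 .
\end{align}

\smallskip\noindent
\emph{Step 3: the scales below $r$.} Put $a:=\id+\sum_{0\le j\le m}\Psi_j$ and
$a^z:=a^{B_r(z)}$. Pointwise in $B_r(z)$ we have $a\prec k^{1/2}$ and $a-a^z\prec1$. The
latter holds because $\fint_{B_r(z)}\Psi_j\prec3^{j-m}$ for $j\le m$, by the finite
range, while $\Psi_j$ oscillates by $\prec3^{m-j}$ for $j>m$. The Gaussian maximal
inequality, applied to each $\Psi_j$, gives the crude bound $\sup_B|a^B|\prec k^2$ for
balls of radius at most $R$. We claim
\begin{align}\label{local}
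 \sup_{B_r(z)}|u^z-x|\prec rk^{-1/2},\qquad
 \|a^z\nabla u^z-\lambda_m\id\|_{-1,B_r(z)}\prec r,\qquad
 \fint_{B_r(z)}|\nabla u^z|^2\prec k .
\end{align}
The third bound is the energy estimate. The first two follow from \ref{P3}. On its
exceptional event we use instead the maximum principle, respectively the third
bound and the crude bound on $a^z$.

Let $\xi^z:=\nabla U(z)$, $\varphi^z:=\xi^z\cdot(u^z-x)$ and
$q^z:=(a^z\nabla u^z-\lambda_m\id)\xi^z$. Note that $\nabla\cdot q^z=0$. Our
approximation of $e\cdot w$ is
\[
 \tilde w:=U+\int\eta^z\varphi^z\,dz .
\]
Using \eqref{residuum} and $a^z\nabla\varphi^z=q^z+(\lambda_m-a^z)\xi^z$, we obtain
\[
 \cL\tilde w=\nabla\cdot(f+f^\sharp)+\int\nabla\eta^z\cdot q^z\,dz,
\]
where
\begin{align*}
 f^\sharp:={}&\sum_{j>K}(\Psi_j-\Psi_j(0))\nabla U\\
 &+\int\Big(\eta^z(a-\lambda_m)(\nabla U-\xi^z)+\eta^z(a-a^z)\xi^z
 +\varphi^za^z\nabla\eta^z\Big)dz .
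\end{align*}
By \eqref{U}, \eqref{local} and $k-K\prec1$, we have $f^\sharp\prec1$ pointwise in
$B_R$. Let $\zeta\in H^1_0(B_R)$, extended by zero, and let $\bar\zeta^z$ be its mean
over $B_r(z)$. Since $q^z$ is divergence-free, Poincar\'e's inequality gives
\[
 \Big|\int\zeta\,\nabla\eta^z\cdot q^z\Big|
 =\Big|\int(\zeta-\bar\zeta^z)\nabla\eta^z\cdot q^z\Big|
 \le\frac Cr\|q^z\|_{-1,B_r(z)}\Big(\fint_{B_r(z)}|\nabla\zeta|^2\Big)^{1/2}.
\]
Integrating over $z\in B_{R+r}$ and using Cauchy--Schwarz and \eqref{local}, we
conclude that $\|\cL\tilde w\|_{-1,B_R}\prec1$.

\smallskip\noindent
\emph{Step 4: the boundary.} For any set $\cU$ and any fields $g^z$, Jensen's
inequality gives
\begin{align}\label{jensen}
 \int_\cU\Big|\int\eta^zg^z\,dz\Big|^2\le C\int_{\cU+B_r}\fint_{B_r(z)}|g^z|^2\,dz .
\end{align}
We apply this to the identity
\[
 \nabla\tilde w-\int\eta^z\nabla u^zv_m(z)\,dz
 =\int\Big(\eta^z(\nabla U-\xi^z)+\varphi^z\nabla\eta^z
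 +\eta^z\nabla u^z(\xi^z-v_m(z))\Big)dz .
\]
By \eqref{U}, \eqref{Uv} and \eqref{local}, we get \eqref{cascade} with $\tilde w$ in
place of $e\cdot w$.

Let $h:=\vartheta(\tilde w-e\cdot x)$, where $\vartheta$ is a standard cutoff that
equals one on $\partial B_R$ and vanishes outside a layer of width $3^{-\gamma}R$. The
layer has negligible volume fraction, and $\tilde w-e\cdot x\prec3^{-2\gamma}R$. So by
\eqref{local} and \eqref{jensen}, $\fint_{B_R}|\nabla h|^2$ is negligible. By the crude
bound on $a^{B_R}$, so is $\|\cL h\|_{-1,B_R}$. The energy estimate for
$e\cdot w-\tilde w+h\in H^1_0(B_R)$ now gives
$\fint_{B_R}|\nabla(e\cdot w-\tilde w)|^2\prec1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resolvent}]
(a) Write $\mu=\mu_l$. Let $\cG$ and $\bar\cG$ be the Dirichlet Green operators of
$-\cL$ and $-\lambda_l\Delta$ on the centered ball $B$ of radius $r'=k^{1/8}3^l$. As
operators on $L^\infty(B)$,
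\[
 \mu\|\cG-\bar\cG\|\le Ck^{1/4}\big(\cE(B)+|\lambda(r')/\lambda_l-1|\big).
\]
The version of $\cR_l$ that is killed on $\partial B$ is $1-(1+\mu\cG)^{-1}$. It is a
contraction, so $\|(1+\mu\cG)^{-1}\|\le2$, and the same holds for $\bar\cG$. By the
resolvent identity the two killed kernels differ by at most $4\mu\|\cG-\bar\cG\|$ in
total variation. The killed Brownian kernel started at $0$ has mass at least
$1-Ck^{-1/4}$. Hence, by \ref{P3}, the total variation distance $d_l\le2$ of
$\cR_l(0,\cdot)$ and $\bar\cR_l(0,\cdot)$ is $\prec k^{-1/4}$. Finally
\[
 |(\cR_l-\bar\cR_l)g|^2(0)\le d_l\,(\cR_l+\bar\cR_l)g^2(0),
\]
and by \ref{P1} both operators are contractions on stationary fields in $L^p(\PP)$.

(b) By \ref{P2}, $|X_{\theta_l}-X_0|\le3^{l+\gamma/2}$ outside an event of negligible
probability. There we use \eqref{morrey}. On the exceptional event we use
$g(X_{\theta_l})\prec1$, which holds by \ref{P1}. The same argument applies to
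Brownian motion.

(c) The stationary field $u=\cR_lg$ has all moments and solves
$\mu u-\cL u=\mu\partial_ah$. By Caccioppoli's inequality $\E|\nabla u|^2<\infty$. We
test with $u$ and use stationarity and $\nabla\cdot b=0$ to get
$\mu\E u^2+\E|\nabla u|^2=-\mu\E h\partial_au$. Hence $\E u^2\le\frac\mu4\E h^2$, which
is negligible. The same argument applies to $\bar\cR_l$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Let $d:=|J|$, so that $d/(\delta j)\to1$ and $d\gg\gamma$. Consider the Gaussian vectors
$\Gamma(x,\xi):=(\sqrt j\,\xi\cdot V_l(x)\xi)_{l\in J}$.

\smallskip\noindent
\emph{Step 1: small balls.} The truncation of the kernels changes the covariance
matrix $\Sigma$ of $\Gamma$ by a negligible amount, so we ignore it in this step. The
symbol of $\bar\cR_l-\bar\cR_{l+1}$ is
\[
 q_l(\zeta)=(1+9^l|\zeta|^2)^{-1}-(1+9^{l+1}|\zeta|^2)^{-1}\ge0,
 \qquad\text{and}\qquad\sum_{l\in\mathbb Z}q_l\le1 .
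\]
Let $\pi$ be the spectral measure of $\partial_1\psi_0^1$. It is finite, nonzero and
has a density. By isotropy and scaling,
\[
 \Sigma_{ll'}=\sum_{i<s\le j'}\frac j{\lambda_{s-1}^2}\int q_{l-s}\,q_{l'-s}\,d\pi .
\]
The entries are nonnegative, the row sums are at most $C$, and the term $s=l$ gives
$\Sigma_{ll}\ge c$. These constants do not depend on $\delta$. Hence $\|\Sigma\|\le C$
and $\operatorname{tr}\Sigma\ge cd$, so $d'\ge c'd$ eigenvalues exceed $c/2$. We project
onto their eigenspaces and bound the density by its maximum. For $c_1$ small enough,
\begin{align}\label{smallball}
 \sup_{g\in\R^d}\PP\big(|\Gamma(x,\xi)-g|^2\le2c_1d\big)\le(Cc_1)^{d'/2}\le3^{-4nd}.
\end{align}

\smallskip\noindent
\emph{Step 2: counting.} Outside an event of probability $e^{-ck^2}$ we have
$|\nabla\psi_s|+3^s|\nabla^2\psi_s|\le k$ on $B_{2R^2}$ for all $0\le s\le k$. Then
$\sqrt j(|V_l|+3^i|\nabla V_l|)\le Ck^2$ at all relevant points. Round $x,y$ to the grid
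$k^{-3}3^i\mathbb Z^n$, and $\xi,\xi'$ to a $k^{-3}$-net of the sphere. This changes
$\Gamma$ by $o(1)$. So a matching pair yields a grid quadruple with
\begin{align}\label{quadruple}
 |\Gamma(x,\xi)-\Gamma(y,\xi')|^2\le2c_1d .
\end{align}
After doubling the radius $3^j$ we may also round $x_0,y_0$ to $\mathbb Z^n$. For given
$x_0,y_0$ there are at most $(Ck^63^{j-i})^{2n}\le3^{3nd}$ grid quadruples.

If the volume bound fails with a large constant $C$, there are $k$ quadruples with
\eqref{quadruple} whose points $x$ have mutual distances at least $5\cdot3^{j'}$. All
their points $y$ are much farther than this from all their points $x$, because
$3^{-\gamma}R\ge3^{j+\gamma}$. Now $\Gamma(x,\xi)$ depends only on the noise above
$B_{2\cdot3^{j'}}(x)$. So the $k$ vectors $\Gamma(x,\xi)$ are independent of each other
and of the family of the $\Gamma(y,\xi')$. By \eqref{smallball}, the probability of
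failure for some $x_0,y_0$ is at most $CR^{4n}3^{-ndk}$, which is negligible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Two observations make the errors uniform in the coupling. First, let $\Gamma\prec a$ be
a functional of the environment and one path that is invariant under their joint
translation. By \ref{P1} and Jensen's inequality, uniformly in $t$,
\begin{align}\label{marginal}
 E|\Gamma(X_{t+\cdot})|\le CM^{2n+1}\fint_{B_R}E^x|\Gamma(X_{t+\cdot})|\,dx\prec a .
\end{align}
The same holds for $Y$, and products are handled by H\"older's inequality. Second,
suppose that $E|f_t|=O_\prec(1)$ uniformly in $t$, and that $\theta\ge0$ is an
independent time with $E\theta/T$ negligible. Then
\begin{align}\label{shift}
 \langle f_{\cdot+\theta}\rangle-\langle f\rangle\quad\text{is negligible,}
\end{align}
because the two weights in time differ by at most $2E\theta/T$ in $L^1$.

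Abbreviate $v=v_j(X)$ and $v'=v_j'(Y)$, with directions $\xi,\xi'$. By a \emph{weight}
$\omega$ we mean $|v||v'|$ or $\sqrt{|v||v'|}$, possibly multiplied by an entry of
$\xi\otimes\xi$ or $\xi'\otimes\xi'$. Weights are locally H\"older functions of $(v,v')$
with polynomially growing constants. So by Lemma~\ref{lem:cascade},
Lemma~\ref{lem:resolvent}(b) and \eqref{marginal},
\begin{align}\label{slow}
 \langle|\omega_{\cdot+\theta_l}-\omega|^4\rangle\quad
 \text{is negligible for }i<l\le j-\gamma .
\end{align}

\smallskip\noindent
\emph{Step 1: averaging.} Let $g\prec1$ be stationary with range of dependence
$3^{j'}$. We claim
\begin{align}\label{average}
 \langle\omega\,g(X)\rangle=\E g\,\langle\omega\rangle+O_\prec(k^{-1/8}),
\end{align}
and likewise for $Y$. Take $l=j-\gamma$. By \eqref{shift} and \eqref{slow}, the
left-hand side equals $\langle\omega\,g(X_{\cdot+\theta_l})\rangle$ up to a negligible
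error. Since the coupling is non-anticipating, this is
$\langle\omega\,\cR_lg(X)\rangle$. By Lemma~\ref{lem:resolvent}(a) we may replace
$\cR_l$ by $\bar\cR_l$. Finally, $\bar\cR_lg-\E g$ is negligible. Indeed, the kernel of
$\bar\cR_l$ gives mass at most $C3^{-\gamma}$ to any ball of radius $3^{j'}$, so the
variance of $\bar\cR_lg$ is at most $C3^{-\gamma}\E g^2$.

\smallskip\noindent
\emph{Step 2: expansion.} Let $F:=F_{i,j'}$. Since $F_{j',j}-\id\prec k^{-1/2}$, we have
$v_i-Fv_j\prec k^{-1/2}$. By isotropy and independence,
\[
 \E F^*F=\Pi\,\id,\qquad
 \Pi:=\prod_{i<l\le j'}\Big(1+\frac1{2(l-1)}\Big)\le(j/i)^{1/2}+o(1).
\]
The terms $\id$, $\beta$ and $F-\id-\beta$ are orthogonal in $L^2(\PP)$, so
\[
 \E|F-\id-\beta|^2=n\Big(\Pi-1-\sum_{i<l\le j'}\frac1{2(l-1)}\Big)\le C\delta^2 .
\]
As $\beta$ is Gaussian, $h:=|F-\id-\beta|+|\beta|^2$ satisfies $\E h^2\le C\delta^2$. For a
unit vector $\xi$ we have $0\le|\xi+\beta\xi|-1-\xi\cdot\beta\xi\le|\beta|^2$, and hence
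$\big||F\xi|-1-\xi\cdot\beta\xi\big|\le h$. The identity $2ab=a^2+b^2-(a-b)^2$ now gives
\begin{align*}
 |F(X)\xi|\,|F(Y)\xi'|\le{}&\tfrac12|F(X)\xi|^2+\tfrac12|F(Y)\xi'|^2+h^2(X)+h^2(Y)\\
 &-\tfrac14\big(\xi\cdot\beta(X)\xi-\xi'\cdot\beta(Y)\xi'\big)^2 .
\end{align*}
Multiply by $|v||v'|$ and apply \eqref{average} to $F^*F$ and $h^2$. With
\[
 G:=\sqrt{|v||v'|}\,\big(\xi\cdot\beta(X)\xi-\xi'\cdot\beta(Y)\xi'\big)
\]
we obtain
\begin{align}\label{expansion}
 \cA_i\le(\Pi+C\delta^2)\cA_j-\tfrac14\langle G^2\rangle+O_\prec(k^{-1/8}).
\end{align}

\smallskip\noindent
\emph{Step 3: a square function in time.} Put
$G^l_t:=E[G_{t+\theta_l}-G_{t+\theta_{l+1}}\,|\,\cF_t]$. We claim
\begin{align}\label{LP}
 \sum_{l\in J}\langle(G^l)^2\rangle\le C\langle G^2\rangle .
\end{align}
By Jensen's inequality we may average over $\theta_l,\theta_{l+1}$ only. On the function
$e^{-t/2T}G_tI(t>0)$, where $I$ denotes an indicator, this average acts as the
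Fourier multiplier
\[
 \frac{\mu_l}{\mu_l-\zeta}-\frac{\mu_{l+1}}{\mu_{l+1}-\zeta},\qquad
 \operatorname{Re}\zeta=\frac1{2T}.
\]
Since $\mu_{l+1}\ge1/T$, its modulus is at most $C\min\{|\zeta|/\mu_l,\mu_l/|\zeta|\}$.
Since $\mu_l/\mu_{l+1}\in[9,10]$, the squares have a bounded sum. So \eqref{LP} follows
from Plancherel's theorem.

By \eqref{slow} we may freeze the weights in $G^l$, after which the conditional
expectation acts on $\beta$ as $\cR_l-\cR_{l+1}$. Split $\beta$ into the scales below
$l-\gamma$, those above $l+\gamma$, and the rest, which is $\prec k^{-1/2}$. Parts (c), (b)
and (a) of Lemma~\ref{lem:resolvent} apply to the three pieces and give
$(\cR_l-\bar\cR_l)\beta\prec k^{-5/8}$. The truncation in $V_l$ is negligible, so
$(\cR_l-\cR_{l+1})\beta-V_l\prec k^{-5/8}$. As $|J|\le k$, \eqref{LP} becomes
\begin{align}\label{lower}
 C\langle G^2\rangle
 &\ge\Big\langle|v||v'|\sum_{l\in J}
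 \big(\xi\cdot V_l(X)\xi-\xi'\cdot V_l(Y)\xi'\big)^2\Big\rangle-O_\prec(k^{-1/4})\notag\\
 &\ge c_1\delta\,\big\langle|v||v'|\,I(Z\notin\cM)\big\rangle-O_\prec(k^{-1/4}).
\end{align}

\smallskip\noindent
\emph{Step 4: $\langle I(Z\in\cM)\rangle$ is negligible.} By \eqref{shift} we may shift
time by $s:=9^{j-\gamma}$. We may also discard the exceptional event of
Lemma~\ref{lem:match}. By \ref{P2} and the first inequality in \eqref{marginal}, the
following events have negligible $\langle\cdot\rangle$-probability: a particle is
outside $B_{R^2}$ at time $t$, or its positions at times $t$ and $t+s$ differ by at least
$3^j$.

The event $|X_t-Y_t|\le3^{-\gamma}R$ has negligible $\langle\cdot\rangle$-probability too.
Indeed, after its first occurrence the noises are independent. Once a further time
$3^{-\gamma}R^2$ has passed, Nash's bound gives it probability at most $C3^{-n\gamma/2}$.

Outside these events, $Z_{t+s}\in\cM$ forces $X_{t+s}$ into the set of
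Lemma~\ref{lem:match} with $(x_0,y_0)=Z_t$. This set is determined at time $t$. By Nash's
bound the conditional probability is at most $Ck3^{nj'}s^{-n/2}=Ck3^{-n\gamma}$.

\smallskip
By Step 4 and Cauchy--Schwarz we may drop the indicator in \eqref{lower}. Then
\eqref{expansion} reads
\[
 \cA_i\le(\Pi+C\delta^2-c\delta)\cA_j+O_\prec(k^{-1/8}),
\]
with $C,c$ independent of $\delta$. Choose $\delta\le c/(2C)$, and then $c_0$ small.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:singular}}

\emph{Step 1: admissible couplings.} Start at $j=K$, where $\cA_K=1$, and iterate
Lemma~\ref{lem:block} until the index first drops to a value $m\le k/M$. Then
$m\ge k/(2M)$, the number of steps is $O(\ln M)$, and
\begin{align}\label{Am}
 \cA_m\le(k/m)^{\frac12-c_0}+O_\prec(k^{-1/8}).
\end{align}
Let $r=3^m$, call $z$ regular if $\cE(B_r(z))\le m^{-1/4}$, and put
\[
 H:=\int\eta^z\,I(z\text{ regular})\,|\nabla u^z|\,|v_m(z)|\,dz,\qquad
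 S(x):=\sup_{B_r(x)}|v_m| .
\]
Define $H',S'$ in the same way with $e'$. By Lemma~\ref{lem:cascade}, \eqref{jensen} and
\ref{P3}, the function $g:=(|\nabla(e\cdot w)|-H)_+$ satisfies $\fint_{B_R}g^2\prec1$.
Since Lebesgue measure is invariant,
\[
 E\int_0^{\tau\wedge T}g^2(X)\,dt=O_\prec(T)=O_\prec(k^{-1/2}R^2).
\]
Since $w(Y)$ is a martingale bounded by $R$, we have
$E\int_0^\tau|\nabla w(Y)|^2dt\le R^2$. The same bounds hold with the particles
exchanged. By Cauchy--Schwarz,
\begin{align}\label{toH}
 E\int_0^{\tau\wedge T}|\nabla(e\cdot w)(X)||\nabla(e'\cdot w)(Y)|\,dt
 \le E\int_0^TH(X)H'(Y)\,dt+O_\prec(k^{-1/4}R^2).
\end{align}

Start any coupling at a point $(x,y)$. Let $\sigma$ be the minimum of $r^2$ and the first
time at which one of the particles has moved by $r/4$. We claim
\begin{align}\label{step}
 E\int_0^\sigma H(X)H'(Y)\,dt\le C\lambda_m\,E\int_0^\sigma S(X)S'(Y)\,dt .
\end{align}
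Only points $z\in B_{3r/4}(x)$ contribute to $H(X)$. For these, $u^z(X)$ is a martingale
with values in $\overline{B_r(z)}$, so $E\int_0^\sigma|\nabla u^z(X)|^2dt\le r^2$. Hence the
left-hand side of \eqref{step} is at most
\[
 Cr^2\sup_{B_{3r/4}(x)}|v_m|\ \sup_{B_{3r/4}(y)}|v_m'| ,
\]
and the two suprema are at most $S(X_t)$ and $S'(Y_t)$ for $t\le\sigma$. Moreover, the
left-hand side vanishes unless both $B_{3r/4}(x)$ and $B_{3r/4}(y)$ contain a regular
point. In that case \eqref{moments} gives
\[
 r^2/16\le E\big(|X_\sigma-x|^2+|Y_\sigma-y|^2+\sigma\big)
 \le C\lambda_mE\sigma+Cm^{-1/4}r^2 .
\]
So $r^2\le C\lambda_mE\sigma$, which proves \eqref{step}.

Sum \eqref{step} over the successive steps that begin before time $T$. They end before
time $2T$. By \eqref{morrey} we have $S-|v_m|\prec k^{-1/2}$. So by \eqref{Am},
\[
 E\int_0^TH(X)H'(Y)\,dt\le C\lambda_mT\big(\cA_m+O_\prec(k^{-1/2})\big)
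 \le R^2\big(CM^{-c_0}+O_\prec(k^{-1/8})\big),
\]
where we used $\lambda_mT=R^2(m/k)^{1/2}$. Summing \eqref{toH} over coordinate vectors
$e,e'$ gives
\begin{align}\label{main}
 E\int_0^{\tau\wedge T}|\nabla w(X)||\nabla w(Y)|\,dt
 \le R^2\big(CM^{-c_0}+O_\prec(k^{-1/8})\big).
\end{align}

\smallskip\noindent
\emph{Step 2: arbitrary couplings.} The second condition of admissibility concerns only
times after $\tau$, so it can always be arranged. To remove the first, assume
$\cE(B_R)\le k^{-1/4}$, which by \ref{P3} fails with negligible probability. Let $\theta$
be an independent uniform time in $[0,T/M]$. By \eqref{moments} and
$\sup|w-x|\le Ck^{-1/4}R$,
\[
 2E\int_0^{\theta\wedge\tau}|\nabla w(X)|^2dt=E|w(X_{\theta\wedge\tau})-w(X_0)|^2\le CR^2/M ,
\]
and the same holds for $Y$. So the times before $\theta$ contribute at most $CR^2/M$.

Let $\cU$ be the subset of $B_R$ on which the density of $X_\theta$ exceeds
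$M^{2n}R^{-n}$, so that $|\cU|\le M^{-2n}R^n$. Use the definition of $\cE(B_R)$ with
$f=I(\cU)$ and $g=0$, and Alexandrov's estimate
$\sup\bar u\le CR|\cU|^{1/n}/\lambda_k$. This gives
\[
 P(X_\theta\in\cU,\ \theta<\tau)\le\frac MT\,E\int_0^\tau I(X_t\in\cU)\,dt
 \le CM(M^{-2}+k^{-1/4})\le\frac CM .
\]
Define $\cU'$ likewise for $Y$. Conditionally on $\theta$ and $\cF_\theta$, the expected
remaining integral is always at most $R^2$. So up to an error $CR^2/M$ we may restrict to
the event $\{\theta<\tau,\ X_\theta\notin\cU,\ Y_\theta\notin\cU'\}$, and assume that it has
probability at least $1/M$. Conditioned on this event, $Z_{\theta+\cdot}$ satisfies the
first condition of admissibility. Hence \eqref{main} holds for all couplings and all
starting points.

We apply this at the times $0,T,2T,\dots$. By \eqref{moments},
$\sum_{s\ge0}P(\tau>sT)\le1+E\tau/T\le C$. Markov's inequality now shows that
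\begin{align}\label{ThetaM}
 \Theta_k\le CM^{-c_0}\quad\text{outside an event of negligible probability.}
\end{align}

\smallskip\noindent
\emph{Step 3: the rate.} Suppose the proposition fails for some $N$. Then there are
increasing $k_s\ge s^s$ such that $\Theta_{k_s}>k_s^{-1/s}$ has outer probability more than
$k_s^{-N}$. Choose the sequence $M$ with $M(k_s)=k_s^{2/(c_0s)}$. This is compatible with
$M\to\infty$ and $\ln M=o(\ln k)$, and it contradicts \eqref{ThetaM}. \qed

\subsection{Proof of Theorem~\ref{thm:indep}}

Apply Proposition~\ref{prop:singular} with $N=5n+2$, and take $c\le\frac14$. By \ref{P3} and
Borel--Cantelli there is an almost surely finite random variable $k_*$ with the following
property. For $k\ge k_*$, both $\cE$ and the translate of $\Theta_k$ are at most $k^{-c}$ on
all the balls
\begin{align}\label{balls}
 B_R(z),\qquad R=3^k,\quad z\in\tfrac R{10n}\mathbb Z^n,\quad|z|\le k^5R .
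\end{align}
On such a ball $\sup|w-x|\le Ck^{-c}R$. By the Kunita--Watanabe inequality, the covariation
of $w(X)$ and $w(Y)$ is bounded by $2\int|\nabla w(X)||\nabla w(Y)|dt$. Together with
\eqref{moments} this gives, for every coupling and every stopping time $\sigma\le\tau$,
\begin{align}\label{pairmoments}
 |E(Z_\sigma-Z_0)|\le Ck^{-c}R,\qquad
 \big|E(Z_\sigma-Z_0)^{\otimes2}-2\lambda_kE\sigma\,\id_{2n}\big|\le Ck^{-c}R^2 .
\end{align}
A coupling conditioned on its past is again a coupling. So \eqref{pairmoments} also holds
conditionally, between any two stopping times before $\tau$.

Fix a large $L$, and let $k$ be minimal with $3^k\ge Lr$. Then $\lambda_k/\lambda(r)\to1$.
Let $\tilde Z$ be the rescaled pair up to the rescaled time $\tau$ of the ball $B_{3^k}$,
continued afterwards by an independent Brownian motion in $\R^{2n}$ with generator
$\Delta$. By \eqref{pairmoments},
$E|\tilde Z_{\sigma+h}-\tilde Z_\sigma|^2\le Ch+o(1)$ for bounded stopping times $\sigma$. So
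$\tilde Z$ is tight by Aldous' criterion.

Again by \eqref{pairmoments}, $\tilde Z_t$ and $\tilde Z_t^{\otimes2}-2t\,\id_{2n}$ are
martingales up to conditional errors $o(1)$. They are uniformly integrable, because
$\tilde Z$ is bounded up to $\tau$. By L\'evy's characterization, $\tilde Z$ converges to
Brownian motion in $\R^{2n}$ started at $(x,y)$. Since $n\ge2$, this process does not hit
the diagonal. Hence the probability that the rescaled $\tau$ is below a given time tends to
zero as first $r\to\infty$ and then $L\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:distance}}\label{sec:distance}

It suffices to treat one $\varepsilon\in(0,\frac12)$ at a time. Since $\varepsilon$ is
arbitrary, constant factors and bounded shifts of time are harmless. On $\R^{2n}$ write
$d:=|x-y|$ and $L:=|(x,y)|$.

\smallskip\noindent
\emph{Step 1: one step of the pair.} Start at a point with $L$ large and
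$d\ge L(\ln L)^{-4}$. For $\epsilon\le\frac1{10}$, let $\sigma$ be the first time at which
$|Z-Z_0|=\epsilon d$. Choose $k$ with $3^{k-2}\le d<3^{k-1}$. Then $\sigma\le\tau$ for one of
the balls \eqref{balls}. Taking the trace in \eqref{pairmoments} determines
$\lambda_kE\sigma$. Suppose that $|\nabla^s\Phi|\le C\phi d^{-s}$ for $s=1,2,3$ within
distance $\epsilon d$ of $Z_0$. Then Taylor's formula gives
\begin{align}\label{taylor}
 E\Phi(Z_\sigma)-\Phi(Z_0)=\frac{\epsilon^2d^2}{4n}\Delta\Phi(Z_0)
 +O\big((\epsilon^3+k^{-c})\phi\big).
\end{align}
We observe $Z$ along successive steps of this kind. As long as the steps have length at
least one, their times do not accumulate. We will also use Nash's bound in the form
\begin{align}\label{nash}
 P\big(|X_t|\le t^{(1-\varepsilon)/2}\big)\le Ct^{-n\varepsilon/2}.
\end{align}

\smallskip\noindent
\emph{Step 2: distant starting points.} We claim that there is $D_*$, depending on the
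environment only through $k_*$, such that the theorem holds for $|x|\le1$ and $|y|\ge D_*$,
locally uniformly in $(x,y)$.

\emph{The case $n\ge3$.} For $L\ge3$ put
\[
 \phi:=(L/d)^{1/2}(\ln L)^{-2},\qquad\Phi:=\phi+C_0(\ln L)^{-1}.
\]
Since $\Delta d^{-1/2}=-(n-\frac52)d^{-5/2}$ on $\R^{2n}$, we have
\[
 \Delta\phi\le\phi\Big(-\frac1{2d^2}+\frac C{L^2}\Big),\qquad
 \Delta(\ln L)^{-1}\le-\frac1{L^2(\ln L)^2}.
\]
Distinguishing $d^2\le L^2/(4C)$ from its complement, we find
$\Delta\Phi\le-\phi/(4d^2)$ for $C_0$ large. Also $|\nabla^s\Phi|\le C\phi d^{-s}$ for
$s=1,2,3$.

Fix $\epsilon$ small, and then $\phi_*\le1$ small in terms of $\epsilon$ and $k_*$. On
$\{\Phi\le\phi_*\}$ we have $\ln L\ge C_0/\phi_*$ and $d\ge L(\ln L)^{-4}$. So by
\eqref{taylor}, $\Phi$ is a supermartingale along the steps until it exceeds $\phi_*$. If
$|x|\le1$ and $|y|$ is large, then $\Phi(x,y)\le\phi_*/2$. With probability at least
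$\frac12$, $\Phi$ then never exceeds $\phi_*$ along the steps. On this event
$|X_t-Y_t|\ge c|Z_t|(\ln|Z_t|)^{-4}$ for all $t$, and we conclude by \eqref{nash}.

\emph{The case $n=2$.} Put $a:=\varepsilon/4$, $\phi:=d^a$ and $\Phi:=d^a-\frac a6L^a$. Since
$d\le\sqrt2L$,
\[
 \Delta\Phi=2a^2d^{a-2}-\tfrac{a^2(a+2)}6L^{a-2}\ge a^2d^{a-2}.
\]
Fix $\epsilon$ small and then $\phi_*$ large. On $\{\Phi\ge\phi_*\}$, $d$ is large and
$d\ge cL$. So by \eqref{taylor}, $\Phi$ is a submartingale along the steps in this region.
If $|x|\le1$ and $|y|$ is large, then $\Phi(x,y)\ge2\phi_*$.

Stop at the first step with $\Phi<\phi_*$ or $L\ge t^2$. Up to then $\Phi\le Ct^{2a}$. By
optional stopping, we end with $L\ge t^2$ with probability at least
$ct^{-2a}=ct^{-\varepsilon/2}$. Since $|b(x)|\le C(1+|x|)^{1/4}$ with a random constant $C$,
the probability of reaching $L\ge t^2$ before time $t$ is at most $e^{-t}$ for large $t$. So
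$|X_t-Y_t|\ge c|Z_t|$ with probability at least $ct^{-\varepsilon/2}-e^{-t}$, and we conclude
by \eqref{nash}.

\smallskip
Fix a deterministic $D\ge3$ with $\PP(D_*\le D)>0$. Call $z$ a \emph{gate} if $D_*\le D$ in
the environment seen from $z$. It remains to bring an arbitrary pair into a position where
$X$ is within distance one of a gate and $Y$ is at distance at least $D$ from it.

\smallskip\noindent
\emph{Step 3: moving the pair.} Fix a bounded set of starting points, a unit vector $e$ and
$\epsilon\in(0,1]$. We claim that for every large $s$ there are $t,c>0$ such that, for all
these starting points and all couplings,
\begin{align}\label{kick}
 P\big(|X_t-se|\le\epsilon,\ \ e\cdot(X_t-Y_t)\ge e\cdot(x-y)-2\epsilon,\ \
 |Y_t|\le2s\big)\ge c .
\end{align}
Let $\ell:=|se-x|$. Since $b$ is locally bounded, it contributes only $O(t)$ to the
displacement inside a bounded set. So as $t\downarrow0$,
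\begin{align*}
 P(|X_t-se|\le\epsilon)&\ge\exp\Big(-\frac{(\ell-\epsilon/2)^2+o(1)}{4t}\Big),\\
 P(|Y_t-y|>\ell)&\le\exp\Big(-\frac{(\ell-\epsilon/4)^2+o(1)}{4t}\Big).
\end{align*}
For small $t$ the first bound exceeds the second. So with probability at least some $c>0$ we
have both $|X_t-se|\le\epsilon$ and $|Y_t-y|\le\ell$. Since $\ell=s-e\cdot x+O(1/s)$, this
implies \eqref{kick}.

\smallskip\noindent
\emph{Step 4: stretching the pair.} Fix $e$ and $d_0\in(0,1]$, and let
$\Sigma:=e\otimes e-\frac1n\id$. Choose $s_0$ with $\exp(s_0/2)d_0\ge4D$, and put
$D':=5D\exp(s_0)$. Choose $C'$ with $\PP(\sup_{B_{D'}}|b|\le C')>0$.

The field $\Sigma x$ is divergence-free, so it equals $-\Delta\nabla\cdot Q$ for a polynomial
$Q$ with values in the skew-symmetric matrices. Shift $\Xi$ by a multiple of
$I(1\le s\le3,\ |y|\le D'+1)Q(y)$. Since $\rho$ is radial with positive integral, this adds
any prescribed multiple of $\Sigma x$ to $b$ on $B_{D'}$. By the Cameron--Martin theorem,
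\begin{align}\label{saddle}
 \sup_{x\in B_{D'}}|b(x)-\Lambda\Sigma x|\le C'
\end{align}
has positive probability for every $\Lambda$.

Fix $\Lambda$ large. On the event \eqref{saddle}, Gronwall's lemma shows that a particle
started at $|x|\le4D$ is, at time $s_0/\Lambda$, within distance one of $\exp(s_0\Sigma)x$
with probability at least $\frac34$. Now suppose that $|x|,|y|\le4D$ and
$e\cdot(x-y)\ge d_0$. Then under every coupling, with probability at least $\frac12$, both
particles are in $B_{D'}$ at that time and have distance at least $4D-2\ge3D$. Call $z$ a
\emph{saddle} for $(e,d_0)$ if \eqref{saddle} holds in the environment seen from $z$.

\smallskip\noindent
\emph{Step 5: conclusion.} Every nonzero translation acts ergodically on $\Xi$. So almost
surely, for all $e$ in a countable dense set of directions and all rational $d_0\in(0,1]$,
the points $se$ with $s\in\mathbb N$ include infinitely many gates and infinitely many
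saddles for $(e,d_0)$.

Given $x\ne y$, choose such $e,d_0$ with $e\cdot(x-y)\ge2d_0$. Use \eqref{kick} with
$\epsilon=d_0/2$ to bring $X$ to a saddle. If $Y$ is then farther than $4D$ from the saddle,
the particles have distance at least $3D$. Otherwise Step 4 achieves this. In both cases the
pair lies in a fixed bounded set.

Now $e'\cdot(X-Y)\ge2D$ for one of finitely many directions $e'$ of the dense set. Use
\eqref{kick} with $e'$ and $\epsilon=1$ to bring $X$ within distance one of a gate $z$. Then
$|Y-z|\ge2D-3\ge D$. All of this takes a bounded time, ends in a bounded set at one of
finitely many gates, and has probability bounded below uniformly in the coupling. Step 2
concludes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:tv}}

Put
\[
 \mathcal H(t):=-\E\int p_t(0,z)\ln p_t(0,z)\,dz,\qquad
 \mathcal I_t(x):=\int\frac{|\nabla_xp_t(x,z)|^2}{p_t(x,z)}\,dz .
\]
By Nash's bound and \ref{P2}, the first integral converges absolutely for $t\ge1$, and
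$-C\le\mathcal H(t)\le C\ln(2t)$. For fixed $z$, the process $N_s:=p_{t-s}(X_s,z)$,
$s\le t-1$, is a bounded positive martingale. Apply It\^o's formula to $N\ln N$, integrate
over $z$, and use the stationarity in \ref{P1}. This gives
\[
 \int_1^t\E\,\mathcal I_s(0)\,ds=\mathcal H(t)-\mathcal H(1)\le C\ln t\qquad(t\ge2).
\]
By Cauchy--Schwarz, $\|\nabla_xp_s(x,\cdot)\|_{L^1}^2\le\mathcal I_s(x)$. Integrating along
the segment from $x$ to $y$ and using stationarity, we get
\[
 \E\|p_s(x,\cdot)-p_s(y,\cdot)\|_{L^1}^2\le|x-y|^2\,\E\,\mathcal I_s(0).
\]
The left-hand side is nonincreasing in $s$. Averaging over $s\in[1,t]$ proves the claim. \qed

\begin{thebibliography}{CMOW22}

\bibitem[ABK24]{ABK24}
S. Armstrong, A. Bou-Rabee, and T. Kuusi.
Superdiffusive central limit theorem for a Brownian particle in a critically-correlated
incompressible random drift.
arXiv:2404.01115, version dated September 22, 2026.

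\bibitem[AZ26]{AZ26}
S. Armstrong and S. Zahedi.
Anomalous scaling of structure functions in self-similar random incompressible flows.
arXiv:2612.50939.

\bibitem[BK16]{BK16}
S. Banerjee and W. S. Kendall.
Coupling the Kolmogorov diffusion: maximality and efficiency considerations.
arXiv:1506.04804.

\bibitem[BK17]{BK17}
S. Banerjee and W. S. Kendall.
Rigidity for Markovian maximal couplings of elliptic diffusions.
\emph{Probab. Theory Related Fields} 168, 2017. arXiv:1412.2647.

\bibitem[BDKY15]{BDKY15}
I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin.
Disorder, entropy and harmonic functions.
\emph{Ann. Probab.} 43, 2015.

\bibitem[BCS26]{BCS26}
N. Bou-Rabee, S. Cox, and R. Schieven.
On couplings for kinetic Langevin diffusions.
arXiv:2605.31088.

\bibitem[CHT22]{CHT22}
G. Cannizzaro, L. Haunschmid-Sibitz, and F. Toninelli.
$\sqrt{\log t}$-superdiffusivity for a Brownian particle in the curl of the 2D GFF.
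\emph{Ann. Probab.} 50, 2022.

\bibitem[CMOW22]{CMOW22}
G. Chatzigeorgiou, P. Morfe, F. Otto, and L. Wang.
The Gaussian free-field as a stream function: asymptotics of effective diffusivity in
infra-red cut-off.
\emph{Ann. Probab.}, 2025.

\bibitem[Kak48]{Kak48}
S. Kakutani.
On equivalence of infinite product measures.
\emph{Ann. of Math.} 49, 1948.

\bibitem[KOW26]{KOW26}
S. Kuzgun, F. Otto, and C. Wagner.
Intermittency of geometric Brownian motion on $\mathbf{SL}(n)$.
arXiv:2602.07167.

\bibitem[LR86]{LR86}
T. Lindvall and L. C. G. Rogers.
Coupling of multidimensional diffusions by reflection.
\emph{Ann. Probab.} 14, 1986.

\bibitem[MOW25]{MOW25}
P. Morfe, F. Otto, and C. Wagner.
A critical drift-diffusion equation: intermittent behavior via geometric Brownian motion
on $\mathbf{SL}(n)$.
arXiv:2511.15473.

\bibitem[Nas58]{Nash58}
J. Nash.
Continuity of solutions of parabolic and elliptic equations.
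\emph{Amer. J. Math.} 80, 1958.

\bibitem[OW24]{OW24}
F. Otto and C. Wagner.
A critical drift-diffusion equation: intermittent behavior.
arXiv:2404.13641.

\bibitem[SS90]{SS90}
M. Yu. Sverchkov and S. N. Smirnov.
Maximal coupling of $D$-valued processes.
\emph{Soviet Math. Dokl.} 41, 1990.

\bibitem[TV12]{TV12}
B. T\'oth and B. Valk\'o.
Superdiffusive bounds on self-repellent Brownian polymers and diffusion in the curl of the
Gaussian free field in $d=2$.
\emph{J. Stat. Phys.} 147, 2012.

\end{thebibliography}
\end{document}
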